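# Optimal pricing from a finite price set: a likelihood-ratio characterization

Claude

*Autonomous unpublished manuscript*

**Abstract**
A seller has a finite stock of a perishable product and a finite set of prices, and faces Bernoulli demand in each period. We determine the form of the exactly optimal policy in long seasons, with no shape assumption on demand. With $t$ periods to go, the inventory level at which the seller switches between two adjacent efficient prices is $\lfloor\theta t+\xi+o(1)\rfloor$. The slope $\theta$ is the point at equal Kullback–Leibler divergence from the two purchase probabilities, and the prices enter only through the constant $\xi$. Equivalently, apart from near-ties and up to fixed weights, the seller charges the efficient price under which demand is most likely to equal the remaining stock exactly. Near a threshold, the two prices differ in value by an amount of order $t^{-3/2}e^{-It}$, where $I$ is the Chernoff information. As an application we show that, for almost every demand vector, a small estimation error costs at most a constant times that error, however large the inventory and the season.

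**Keywords** Dynamic pricing · Markov decision process · Switching curve · Chernoff information · Asymptotic analysis

**Mathematics Subject Classification** 90C40 · 90B05 · 60F10

## 1 Introduction

### 1.1 Background

Sellers of perishable goods often choose from a short list of prices. The best choice depends on the remaining time and stock, and is found by dynamic programming. A common substitute is the fluid linear program. It selects at most two prices and says how long each should be used, but not when.

Avramidis and den Boer (2021) show that this omission matters to a seller who learns demand over repeated seasons, because fluid-based strategies can lose a fixed amount in every season. Their own strategy estimates the purchase probabilities and then solves the exact dynamic program. The solution is treated as a table. With $\kappa$ prices, $T$ periods and $x$ units there are $\kappa^{Tx}$ possible tables, and they bound the loss from an estimation error by a multiple of $T$ times that error.

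This paper asks what rule the table follows. The answer is a classical statistical test. Although demand is known, the optimal seller acts as if the remaining stock were the number of successes in a sample, and she had to decide which price had generated it.

### 1.2 Overview of contributions

Call a price *efficient* if it is the only best price for some marginal value of stock. Let $\lambda_i$ be the purchase probability at the $i$th efficient price. Our main result (Theorem 1) shows that each optimal threshold is a straight line rounded to the integers, with an error that tends to zero before rounding. It identifies the slope, and gives the exact order of the cost of a wrong decision near the line.

There are three consequences.

1. For suitable weights $w_i$, the optimal price with $t$ periods and $c$ units left maximizes $w_i\lambda_i^c(1-\lambda_i)^{t-c}$, apart from near-ties. For almost every demand vector, this rule is exactly optimal at all inventory levels for a set of times of density one (Corollary 1).
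2. The optimal policy selects one particular fluid solution. It steers the inventory to the threshold line and then follows that line to the end of the season (Corollary 2).
3. For almost every demand vector and all small estimation errors, the factor $T$ in the loss bound above can be replaced by a constant (Theorem 2).

### 1.3 Related literature

Pricing from a finite set, and its two-price fluid solution, appear in Gallego and van Ryzin (1994). Threshold structure is classical: see Lee and Hersh (1993) for seat allocation, and Feng and Xiao (2000) for continuous-time pricing, including the reduction to efficient prices. These papers compute the thresholds recursively. Lin et al. (2008) and Ma et al. (2021) analyze policies that switch at predetermined times.

Closest to our work is Arlotto and Gurvich (2019), on the multisecretary problem with finitely many values. That problem has the same dynamic program as ours. Their Budget-Ratio policy compares $c/t$ with the *midpoints* of adjacent acceptance probabilities. They prove that the ratio is attracted to a midpoint and that the regret is bounded, and they compare with the optimal policy by simulation. Vera and Banerjee (2021) obtain bounded regret by limiting the probability of disagreeing with a clairvoyant, and Vera et al. (2021) obtain it for pricing. Balancing two such disagreement probabilities means comparing two binomial tails, which makes our slope a natural guess.

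These results concern the revenue of heuristics, and they do not locate the optimal thresholds. Near a threshold, the optimal decision turns on exponentially small differences in value. We know of no earlier proof that identifies the optimal slope, or that shows convergence of the intercept.

Our method borrows from the study of reaction–diffusion fronts, where a factor $t^{-3/2}$ also governs the position of the front (Bramson 1983). The plan of building barriers from a linear equation and then identifying a limiting amplitude is that of Nolen et al. (2017). We also use relaxed limits in the spirit of Barles and Perthame (1987), and the sliding method of Berestycki and Nirenberg (1991). No theorem from these papers is needed.

**Organization** Section 2 states the model and Sect. 3 defines the likelihood policy. Section 4 proves the main result. Section 5 treats estimated demand.

**Notation** We write $v^+:=\max\{v,0\}$. The relation $a_t\asymp b_t$ means that $a_t/b_t$ lies between two positive constants for large $t$. The binomial probabilities are $B_t^q(c):=\binom tc q^c(1-q)^{t-c}$, taken as zero unless $0\le c\le t$. The Bernoulli divergence is $D(q\|r):=q\log\frac qr+(1-q)\log\frac{1-q}{1-r}$. The letter $C$ denotes a positive constant that depends only on the prices and purchase probabilities, and may change from line to line.

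## 2 Problem formulation

**Basic elements** There are $\kappa$ distinct positive prices $p_a$. In a period in which $p_a$ is charged, one unit is demanded with probability $\lambda_a\in[0,1]$, independently of the past. A shutoff action has $p_0=\lambda_0=0$. Stock left at the end of the season is worthless. State $(t,c)$ means that $t$ periods and $c$ units remain. We write $V^\pi_{t,c}$ for the expected revenue of policy $\pi$ from this state, and $V_{t,c}$ for its maximum over policies. We assume $\boldsymbol\lambda:=(\lambda_1,\dots,\lambda_\kappa)\ne0$, and let $\bar p$ be the highest price with positive demand.

**The dynamic program** We have $V_{0,c}=V_{t,0}=0$ and, for $c\ge1$,

$$V_{t+1,c}=V_{t,c}+H(z_{t,c}),\qquad H(z):=\max_{0\le a\le\kappa}\lambda_a(p_a-z),\tag{1}$$

where $z_{t,c}:=V_{t,c}-V_{t,c-1}$ is the marginal value of stock. Put $z_{t,c}:=\bar p$ for $c\le0$. Since $H(\bar p)=0$,

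$$z_{t+1,c}=z_{t,c}+H(z_{t,c})-H(z_{t,c-1}),\qquad c\in\mathbb Z.\tag{2}$$

The slopes of $H$ lie in $[-1,0]$, so the right side is nondecreasing in both $z_{t,c}$ and $z_{t,c-1}$. By induction, $z_{t,c}$ lies in $[0,\bar p]$, is nonincreasing in $c$, and vanishes for $c>t$.

**Efficient prices and thresholds** A price is *efficient* if it is the unique maximizer in (1) for some $z\in(0,\bar p)$. From now on we take the maximum defining $H$ over efficient prices only, which does not change $H$ on $[0,\bar p]$. Relabel these prices so that

$$p_1<\dots<p_m=\bar p,\qquad \lambda_1>\dots>\lambda_m>0.$$

Price $p_i$ attains the maximum on $[b_{i-1},b_i]$, where $0=b_0<b_1<\dots<b_m=\bar p$. For $1\le j<m$, the breakpoint $b_j$ is determined by

$$\lambda_{j+1}(p_{j+1}-z)-\lambda_j(p_j-z)=(\lambda_j-\lambda_{j+1})(z-b_j).\tag{3}$$

Define the *thresholds*

$$k_j(t):=\max\{c: z_{t,c}>b_j\},\qquad 1\le j<m.$$

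Let $\pi^*$ be the optimal policy that uses efficient prices and breaks ties downward. In state $(t+1,c)$ with $c\geq 1$, it charges more than $p_j$ if and only if $c\le k_j(t)$.

We assume $m\ge2$, since otherwise a fixed price is optimal. We also assume $\lambda_1<1$; Remark 1 covers the remaining case.

## 3 The likelihood policy

For $1\le j<m$, let

$$g_j:=\log\frac{\lambda_j(1-\lambda_{j+1})}{\lambda_{j+1}(1-\lambda_j)},\qquad \theta_j:=\frac1{g_j}\log\frac{1-\lambda_{j+1}}{1-\lambda_j}.\tag{4}$$

Then $\theta_j\in(\lambda_{j+1},\lambda_j)$ is the unique solution of $D(\theta\|\lambda_j)=D(\theta\|\lambda_{j+1})$. The common value $I_j$ is the Chernoff information of the two Bernoulli laws (Chernoff 1952).

POLICY $\pi^L(\mathbf w)$.

*Step 1 (Initialization).* Discard the inefficient prices, and fix positive weights $w_1,\dots,w_m$.

*Step 2 (Pricing).* In state $(t,c)$, charge a price $p_i$ that maximizes $L_i(t,c):=w_i\lambda_i^c(1-\lambda_i)^{t-c}$.

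Since

$$\log\frac{L_j(t,c)}{L_{j+1}(t,c)}=\log\frac{w_j}{w_{j+1}}+g_j(c-\theta_jt),\tag{5}$$

the comparison between $p_j$ and $p_{j+1}$ changes along a straight line of slope $\theta_j$.

## 4 Analysis of the optimal policy

### 4.1 Convergence of the thresholds

**Theorem 1** *For each $1\le j<m$ there is a real number $\xi_j$ such that*

$$k_j(t)=\lfloor\theta_jt+\xi_j+o(1)\rfloor\qquad\text{as }t\to\infty.\tag{6}$$

*Moreover, for any $0<\epsilon<R$,*

$$|z_{t,c}-b_j|\asymp t^{-3/2}e^{-I_jt}\tag{7}$$

*uniformly over $c$ with $\epsilon\le|c-\theta_jt-\xi_j|\le R$.*

By (3), relation (7) also gives the order of the difference in value between the two prices.

We first confine the threshold to a strip of bounded width (Proposition 1). Next we show that the rescaled marginal values have a limiting amplitude on each side of the strip (Proposition 2). Finally we show that their limit points form a strictly decreasing graph (Proposition 3).

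**Reduction** Fix $j$, and write $\alpha:=\lambda_{j+1}$, $\beta:=\lambda_j$, $\theta:=\theta_j$ and $I:=I_j$. Put $u_t(c):=z_{t,c}-b_j$ and $f(v):=H(b_j)-H(b_j+v)$. Then (2) becomes

$$u_{t+1}(c)=F\big(u_t(c),u_t(c-1)\big),\qquad F(v,v'):=v-f(v)+f(v').\tag{8}$$

We use only the following properties, in which $0<\alpha<\beta<1$ and $0<d\le\min\{d_+,d_-\}$ are constants.

- The function $f$ is concave, with slopes in $[0,1]$.
- We have $f(v)=\alpha v$ on $[0,d]$ and $f(v)=\beta v$ on $[-d,0]$.
- We have $u_0(c)=d_+$ for $c\le0$ and $u_0(c)=-d_-$ for $c\ge1$.

The *offset* of $(t,c)$ is $y:=c-\theta t$. The *parents* of $(t,c)$ are $(t-1,c)$ and $(t-1,c-1)$, with offsets $y+\theta$ and $y+\theta-1$.

**Change of measure** Define the positive numbers $\gamma:=\log\frac{\theta(1-\alpha)}{\alpha(1-\theta)}$ and $\gamma':=\log\frac{\beta(1-\theta)}{\theta(1-\beta)}$. The definition of $I$ gives

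$$\begin{aligned}e^I(1-\alpha)&=(1-\theta)e^{\gamma\theta},& e^I\alpha&=\theta e^{-\gamma(1-\theta)},\\ e^I(1-\beta)&=(1-\theta)e^{-\gamma'\theta},& e^I\beta&=\theta e^{\gamma'(1-\theta)}.\end{aligned}\tag{9}$$

Hence

$$B_t^\alpha(c)=e^{-It-\gamma y}B_t^\theta(c),\qquad B_t^\beta(c)=e^{-It+\gamma'y}B_t^\theta(c).\tag{10}$$

We use the de Moivre–Laplace local limit theorem in two forms. First, $\max_cB_t^q(c)=O(t^{-1/2})$ for $0<q<1$. Second, $\sqrt t\,B_t^\theta(c)\to(2\pi\sigma^2)^{-1/2}$ uniformly for bounded $y$, where $\sigma^2:=\theta(1-\theta)$. Set

$$\omega_t:=(t+1)^{-3/2}e^{-It},\qquad \Phi(y):=\max\{e^{-\gamma y},e^{\gamma'y}\},$$

and define the operator $M_q$ by $(M_qv)(c):=(1-q)v(c)+qv(c-1)$.

**Reflection** The array $-u_t(t+1-c)$ solves (8) with $f(v)$ replaced by $v+f(-v)$. It has the three listed properties, with $(\alpha,\beta,d_+,d_-)$ replaced by $(1-\beta,1-\alpha,d_-,d_+)$. This reflection replaces $\theta$ by $1-\theta$ and $y$ by $1-y$, exchanges $\gamma$ and $\gamma'$, and preserves $I$. Every estimate therefore has a mirror image.

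**Proposition 1** (Bounded strip) *There are positive constants $K$ and $C$ such that:*

*(i) $u_t(c)>0$ if $y\le-K$, and $u_t(c)<0$ if $y\ge K$;*

*(ii) $|u_t(c)|\le C(1+|y|)\Phi(y)\omega_t$ for all $t$ and $c$;*

*(iii) for each $R$ and all sufficiently large $t$, $|u_t(c)|\ge|y|\Phi(y)\omega_t/C$ if $K\le|y|\le R$;*

*(iv) $u_t(c)\le d$ if $c\ge\alpha t+C\sqrt{t+1}$.*

*The constant $K$ can be chosen locally uniformly in $(\alpha,\beta,d,d_+,d_-)$.*

**Proof of Proposition 1** We construct an explicit upper barrier for (8).

*Step 1: two linear solutions.* For $t\ge1$ let

$$G_t^q(c):=(c/t-\theta)B_t^q(c)=qB_{t-1}^q(c-1)-\theta B_t^q(c),\qquad Q_t(c):=-\sum_{i\ge c}G_t^\alpha(i).$$

Then $G_{t+1}^q=M_qG_t^q$ and $Q_{t+1}=M_\alpha Q_t$. The function $Q_t$ equals $\theta-\alpha$ for $c\le0$, and is nonincreasing on $c\le k:=\lceil\theta t\rceil$. By (10),

$$Q_t(c)\le\min\Big\{1,\frac{|y|}t\Big\}\sum_{i\ge c}B_t^\alpha(i)\le C|y|e^{-\gamma y}\omega_t\qquad\text{if }y\le0.\tag{11}$$

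The ratio $B_t^\alpha(i+1)/B_t^\alpha(i)$ is at most $1$ for $i\ge\alpha t$, and at most $e^{-\gamma}$ for $i\ge\theta t$. Thus, for a fixed positive integer $\ell$ and large $t$,

$$tQ_t(k-\ell)\ge B_t^\alpha(k)\Big[\sum_{i=1}^\ell(i-1)-\sum_{i\ge0}(i+1)e^{-\gamma i}\Big].$$

Fix $\ell$ so that the bracket is positive. For large $t$ we then have

$$Q_t(c-\ell)\ge0\qquad\text{whenever }c-\theta t<1.\tag{12}$$

*Step 2: the barrier.* Let $\rho_1:=d_+/(\theta-\alpha)$. For $t\ge t_0$ define

$$P_t(c):=\rho_1Q_t(c-\ell)\,\mathbb 1_{[c-\theta t\le-\theta/2]},\qquad N_t(c):=\rho_2\,G_t^\beta(c)^+,\qquad\bar u_t:=P_t-N_t.$$

We choose $\rho_2$ below. We then take $t_0$ so large that, for $t\ge t_0$, all the large-$t$ estimates in Steps 1 and 2 hold and $N_t\le d$.

The functions $P_t$ and $N_t$ are nonnegative with disjoint supports, so $f(\bar u_t)=f(P_t)-\beta N_t$. Also, $P_t$ is nonincreasing and $f$ has slope at most $\alpha$ on $[0,\infty)$. Therefore

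$$F\big(\bar u_t(c),\bar u_t(c-1)\big)\le M_\alpha P_t(c)-M_\beta N_t(c).$$

To bound this by $\bar u_{t+1}(c)$, it suffices to prove

$$M_\alpha P_t(c)-P_{t+1}(c)\le M_\beta N_t(c)-N_{t+1}(c).\tag{13}$$

Put $r_0:=(1-\beta)G_t^\beta(c)$ and $r_1:=\beta G_t^\beta(c-1)$. The right side of (13) equals $\rho_2[r_0^++r_1^+-(r_0+r_1)^+]$, which is nonnegative. Let $y$ be the offset of $(t+1,c)$. There are three cases.

- If $y\le-\theta/2$, then both parents have offset below $1$. By (12) and $Q_{t+1}=M_\alpha Q_t$, the left side of (13) is nonpositive.
- If $y>1-3\theta/2$, then $P$ vanishes at the point and at both parents, so the left side is zero.
- Otherwise, the parents have offsets in $(\theta/2,1)$ and $(-1,-\theta/2]$. The left side is at most $C\omega_t$, by (11). For large $t$, (10) and the local limit theorem give $r_0\ge\omega_t/C$ and $-r_1\ge\omega_t/C$. The right side is then $\rho_2\min\{r_0,-r_1\}\ge\rho_2\omega_t/C$.

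The constants in the last case do not depend on $\rho_2$, so a sufficiently large $\rho_2$ gives (13).

*Step 3: comparison.* We have $\bar u_{t_0}(c)=d_+$ for $c\le0$, and $\bar u_{t_0}\ge-d\ge-d_-$ everywhere. Hence $u_0\le\bar u_{t_0}$. Since $F$ is nondecreasing in both arguments,

$$u_t(c)\le P_{t+t_0}(c)-N_{t+t_0}(c)\qquad\text{for all }t\ge0,\ c\in\mathbb Z.$$

The right side is negative at $c=\lfloor\theta(t+t_0)\rfloor+1$. As $u_t$ is nonincreasing, $u_t(c)<0$ whenever $y>\theta t_0$.

By (11), $u_t(c)^+\le C(1+|y|)e^{-\gamma y}\omega_t$. By (10) and the local limit theorem, $-u_t(c)\ge ye^{\gamma'y}\omega_t/C$ for $2\theta t_0\le y\le R$ and large $t$, with $C$ independent of $R$. These statements and their reflections prove (i)–(iii).

We also have $u_t(c)\le\rho_1\sum_{i\ge c-\ell}B_{t+t_0}^\alpha(i)$, so Chebyshev's inequality gives (iv). Finally, all choices depend only on the five listed parameters, and the binomial estimates are locally uniform in them. □

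Let $\Gamma\subset\mathbb R^2$ be the set of all limits of sequences

$$\big(c_n-\theta t_n,\ u_{t_n}(c_n)/\omega_{t_n}\big)\qquad\text{with }t_n\to\infty.$$

This set is closed. By Proposition 1(ii), its part above any bounded interval of offsets is bounded, and its part above any closed interval of length one is nonempty.

**Proposition 2** (Limiting amplitudes) *There are $A,A'>0$ such that, uniformly over $(y,U)\in\Gamma$,*

$$U=(A+o(1))|y|e^{-\gamma y}\ \text{ as }y\to-\infty,\qquad U=-(A'+o(1))ye^{\gamma'y}\ \text{ as }y\to\infty.$$

**Proof of Proposition 2** By reflection, it suffices to treat $y\to-\infty$.

*Step 1: a linear equation with summable sources.* Let $v_t(c):=e^{It+\gamma y}u_t(c)^+$. Put $\nu_0:=v_0$ and, for $s\ge1$,

$$\nu_s(c):=v_s(c)-M_\theta v_{s-1}(c)=e^{Is+\gamma y}\big[u_s^+(c)-M_\alpha u_{s-1}^+(c)\big].$$

Here $y=c-\theta s$, and the equality follows from (9). Then

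$$v_t=\sum_{s=0}^tM_\theta^{\,t-s}\nu_s.\tag{14}$$

We claim that

$$\sum_c(1+|c-\theta s|)\,|\nu_s(c)|\le C(s+1)^{-3/2}.\tag{15}$$

This is clear for $s=0$, so let $s\ge1$. Terms with $y\ge K+1$ vanish, by Proposition 1(i). Terms with $|y|<K+1$ contribute $O(s^{-3/2})$, by (ii).

If $y\le-K-1$, then $u$ is positive at both parents, so $\nu_s(c)=0$ unless $u_{s-1}(c-1)>d$. By (iv), this requires $c\le\alpha s+C\sqrt s$. Since $I-\gamma(\theta-\alpha)=-D(\alpha\|\theta)$, these terms satisfy

$$|\nu_s(c)|\le d_+\exp\{-D(\alpha\|\theta)s+\gamma(c-\alpha s)\}.$$

Their total contribution is exponentially small in $s$, which proves (15).

Define the summable sequences $a_s:=\sum_c\nu_s(c)$ and $a_s':=\sum_c(c-\theta s)\nu_s(c)$. Evaluate (14) at a point with $K\le y<K+1$, where $v_t$ vanishes, and multiply by $\sqrt t$. The terms with $s>t/2$ total $O(t^{-1/2})$. The remaining sum tends to $(2\pi\sigma^2)^{-1/2}\sum_sa_s$, by the local limit theorem and dominated convergence. Hence

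$$\sum_{s\ge0}a_s=0.\tag{16}$$

*Step 2: subtracting a mirror point.* Let

$$\chi(\varphi):=(1-\theta)e^{-\mathrm i\theta\varphi}+\theta e^{\mathrm i(1-\theta)\varphi},\qquad\tilde\nu_s(\varphi):=\sum_c\nu_s(c)e^{\mathrm i(c-\theta s)\varphi}.$$

Fourier inversion of (14) gives

$$v_t(c)=\frac1{2\pi}\sum_{s=0}^t\int_{-\pi}^\pi e^{-\mathrm iy\varphi}\chi(\varphi)^{t-s}\tilde\nu_s(\varphi)\,\mathrm d\varphi.$$

Let $y\le-K$. At time $t$ there is a point with offset $y^*\in[|y|,|y|+1)$, and $v_t$ vanishes there. Write $y=\zeta-h$ and $y^*=\zeta+h$, so that $0\le\zeta<1/2$ and $h=|y|+\zeta$. Subtracting the two inversion formulas and taking real parts gives

$$v_t(c)=\sum_{s=0}^tJ_{t,s},\qquad J_{t,s}:=-\frac1\pi\int_{-\pi}^\pi\sin(h\varphi)\,\operatorname{Im}\big[e^{-\mathrm i\zeta\varphi}\chi(\varphi)^{t-s}\tilde\nu_s(\varphi)\big]\,\mathrm d\varphi.$$

On $[-\pi,\pi]$ we have $|\chi|\le e^{-\varphi^2/C}$ and $|\operatorname{Im}\chi|\le|\varphi|^3$. Also, $|\operatorname{Im}\chi^n|\le n|\chi|^{n-1}|\operatorname{Im}\chi|$ for $n\geq1$. Therefore, for real $r$ and $n\ge0$,

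$$\big|\operatorname{Im}[e^{\mathrm ir\varphi}\chi^n]\big|\le C(1+|r|)\,|\varphi|\,e^{-n\varphi^2/C}.\tag{17}$$

Combining (15), (17) and $|\sin h\varphi|\le\min\{1,h|\varphi|\}$, we obtain

$$|J_{t,s}|\le C(s+1)^{-3/2}\min\big\{(t-s+1)^{-1},\ h(t-s+1)^{-3/2}\big\}.\tag{18}$$

In particular, $t^{3/2}\sum_{s>t/2}|J_{t,s}|\le C\log(2+h)$.

*Step 3: the early sources.* Let $\mu_3$ be the third central moment of the Bernoulli$(\theta)$ law. As $\varphi\to0$,

$$\log\chi(\varphi)=-\tfrac12\sigma^2\varphi^2-\tfrac{\mathrm i}6\mu_3\varphi^3+O(\varphi^4),\qquad\tilde\nu_s(\varphi)=a_s+\mathrm ia_s'\varphi+o(\varphi).$$

Fix $s$ and substitute $\varphi=\tau/\sqrt t$. Dominated convergence, justified by (17), gives

$$t^{3/2}J_{t,s}=-\frac h\pi\int_{\mathbb R}e^{-\sigma^2\tau^2/2}\Big[a_s'\tau^2-a_s\Big(\zeta\tau^2+\frac{\mu_3\tau^4}6\Big)\Big]\mathrm d\tau+o(1)$$

as $t\to\infty$, uniformly in $\zeta$ and in bounded $h$. By (18) we may sum over $s\le t/2$, and by (16) the terms containing $a_s$ cancel. Hence

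$$t^{3/2}\sum_{s\le t/2}J_{t,s}=Ah+o(1),\qquad A:=-\sqrt{2/\pi}\;\sigma^{-3}\sum_{s\ge0}a_s'.$$

It follows that every $(y,U)\in\Gamma$ with $y<-K$ satisfies

$$\big|e^{\gamma y}U-A|y|\big|\le C\log(2+|y|).$$

Proposition 1(i) and (iii) give $e^{\gamma y}U\ge|y|/C$, so $A>0$. □

**Proposition 3** (Strict monotonicity) *If $(y,U)$ and $(y',U')$ belong to $\Gamma$ and $y>y'$, then $U<U'$.*

**Proof of Proposition 3** A *pair* consists of two points $(y,U),(y',U')\in\Gamma$ with $y>y'$. Its *location* is $y$, its *width* is $y-y'$, and its *excess* is $W:=U-U'$. Call the pair an *inversion* if $W\ge0$. Suppose that an inversion exists, and let $\delta_0$ be its width.

*Step 1: widest inversions.* By Proposition 2, as $y'\to-\infty$, every pair of width at least $\delta_0$ has $U'>0$ and $U\le(e^{-\gamma\delta_0}+o(1))U'$. Such a pair is not an inversion. The same conclusion holds as $y\to\infty$. The inversions of width at least $\delta_0$ therefore form a compact set. Let $\delta$ be their greatest width, and let $\mathcal M$ be the nonempty compact set of inversions of width $\delta$.

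Take two members of $\mathcal M$ with locations $y<\tilde y$ and values $U\ge U'$ and $\tilde U\ge\tilde U'$. The points $(\tilde y,\tilde U)$ and $(y-\delta,U')$ form a pair wider than $\delta$, so $\tilde U<U'$. Consequently there is a real $y_0$ such that, for members of $\mathcal M$,

$$U\ge U'\ge0\ \text{ if }y<y_0,\qquad 0>U\ge U'\ \text{ if }y>y_0.\tag{19}$$

Indeed, take $y_0$ to be the infimum of the locations of members with $U'<0$. If there are no such members, take $y_0$ larger than every location in $\mathcal M$.

*Step 2: a recursion for the excess.* Let $f_0(v):=\min\{\alpha v,\beta v\}$, which agrees with $f$ on $[-d,d]$. Given $(y,U)\in\Gamma$, pass to a subsequence along which the rescaled values at both parents converge. The unscaled values tend to zero, and $\omega_{t-1}/\omega_t\to e^I$. So (8) yields points $(y+\theta,U_0)$ and $(y+\theta-1,U_1)$ of $\Gamma$ with

$$U=e^I\,[U_0-f_0(U_0)+f_0(U_1)].$$

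Apply this to both points of a pair of width $\delta$ located at $y$. We obtain pairs of width $\delta$ located at $y+\theta$ and $y+\theta-1$, whose excesses $W_0$ and $W_1$ satisfy

$$W=e^I\,[(1-q_0)W_0+q_1W_1].\tag{20}$$

Here $q_i\in[\alpha,\beta]$ is a secant slope of $f_0$, chosen arbitrarily in that interval if $W_i=0$. If $W_i>0$, the corresponding pair belongs to $\mathcal M$. By (19), $q_i$ then equals $\alpha$ if that pair is located to the left of $y_0$, and $\beta$ if it is located to the right.

*Step 3: no excess is positive.* Put $\phi(y):=\min\{e^{\gamma(y-y_0)},e^{-\gamma'(y-y_0)}\}$. We claim that

$$\begin{aligned}e^I(1-q_0)\,\phi(y)&\le(1-\theta)\,\phi(y+\theta)&&\text{if }W_0>0,\\ e^Iq_1\,\phi(y)&\le\theta\,\phi(y+\theta-1)&&\text{if }W_1>0.\end{aligned}\tag{21}$$

If the parent pair lies to the left of $y_0$, bound $\phi(y)$ by $e^{\gamma(y-y_0)}$ and use the first row of (9). If it lies to the right, bound $\phi(y)$ by $e^{-\gamma'(y-y_0)}$ and use the second row. If it lies at $y_0$, both computations apply. The inequality then holds for $q_i=\alpha$ and $q_i=\beta$, and hence for every value between them. This proves (21).

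Let $S(y)$ be the supremum of $\phi(y)W^+$ over pairs of width $\delta$ located at $y$, and zero if there is no such pair. Since $\mathcal M$ is compact, $S$ is bounded and has bounded support. By (20) and (21),

$$S(y)\le(1-\theta)S(y+\theta)+\theta S(y+\theta-1).$$

Iterating $n$ times gives $S(y)\le\sum_iB_n^\theta(i)S(y+\theta n-i)=O(n^{-1/2})$. Hence $S=0$, so every pair of width $\delta$ has $W\le0$.

Now take a member of $\mathcal M$ with the largest location $y$. It has $W=0$. Both coefficients in (20) are positive, so $W_0=W_1=0$. Thus $\mathcal M$ has a member located at $y+\theta$, a contradiction. □

**Proof of Theorem 1** Let $\xi_j:=\sup\{y:(y,U)\in\Gamma,\ U\ge0\}$, which is finite by Proposition 2. Points of $\Gamma$ have $U<0$ when $y>\xi_j$. By Proposition 3, they have $U>0$ when $y<\xi_j$.

Fix $0<\epsilon<R$. For large $t$ and $\epsilon\le|y-\xi_j|\le R$, the ratio $u_t(c)/\omega_t$ has the sign of $\xi_j-y$ and is bounded away from zero. Otherwise a subsequence would converge to a point of $\Gamma$ that contradicts the preceding paragraph. Together with Proposition 1(ii), this proves (7).

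Taking $R=\epsilon+1$ and using monotonicity in $c$, we get

$$\lfloor\theta t+\xi_j-\epsilon\rfloor\le k_j(t)\le\lfloor\theta t+\xi_j+\epsilon\rfloor$$

for all large $t$. Since $\epsilon$ is arbitrary, (6) follows. □

**Remark 1** Suppose that $\lambda_1=1$. The proof is unchanged for $j\ge2$. For $j=1$, we have $v-f(v)\ge0$ for all $v$, so $u_t(c-1)>0$ implies $u_{t+1}(c)>0$. Hence $k_1(t)=t$, and (6) holds with $\theta_1=1$. Thus (6) covers every demand vector.

### 4.2 Consequences

**Corollary 1** (Likelihood rule) *There are positive weights $w_1,\dots,w_m$ with the following properties.*

*(a) For every $\epsilon>0$, all sufficiently large $t$ and all $c\ge1$, the policy $\pi^*$ charges $p_i$ in state $(t,c)$ whenever $L_i(t,c)\ge(1+\epsilon)\max_{i'\ne i}L_{i'}(t,c)$.*

*(b) Suppose that every $\theta_j$ is irrational, as holds for Lebesgue-almost every $\boldsymbol\lambda$. Then, for a set of $t$ of density one, $\pi^*$ and $\pi^L(\mathbf w)$ agree in state $(t,c)$ for every $c\ge1$.*

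**Proof of Corollary 1** Choose the weights so that $\log(w_j/w_{j+1})=g_j(\theta_j-\xi_j)$. The right side of (5) becomes $g_j[c-\theta_j(t-1)-\xi_j]$. If $L_i$ exceeds its neighbors by a factor $1+\epsilon$, then (6) gives $k_i(t-1)<c\le k_{i-1}(t-1)$ for large $t$. Here the first inequality is omitted for $i=m$, and the second for $i=1$. This proves (a).

For (b), consider the times at which some $\theta_j(t-1)+\xi_j$ is within $\epsilon$ of an integer. Multiples of an irrational number are equidistributed modulo one, so these times have upper density at most $2m\epsilon$. At every other time, a maximizer of $L_i$ exceeds its neighbors by a fixed factor, and the argument for (a) applies. Now let $\epsilon\to0$. □

When $\lambda_{j+1}T<x<\lambda_jT$, the fluid program mixes $p_j$ and $p_{j+1}$ and is indifferent to their order. The next result identifies the path that the optimal policy selects.

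**Corollary 2** (Inventory path) *Let $\lambda_{j+1}T\le x\le\lambda_jT$. Let $X_t$ be the inventory under $\pi^*$ when $t$ periods remain, with $X_T=x$. Then*

$$\mathbb E\max_{0\le t\le T}\Big|X_t-\operatorname{median}\big\{x-\lambda_j(T-t),\ \theta_jt,\ x-\lambda_{j+1}(T-t)\big\}\Big|\le C\sqrt T.$$

**Proof of Corollary 2** Cumulative sales minus their cumulative conditional means form a martingale. Let $Z$ be one plus its largest absolute value. Doob's inequality gives $\mathbb EZ\le1+\sqrt T$.

By Proposition 1(i), the sale probability is at least $\beta$ when $X_t\ge\theta t+K$, and at most $\alpha$ when $X_t\le\theta t-K-1$. Looking back to the most recent entry into either region, or to the start of the season, we obtain

$$\min\{\theta t,\ x-\alpha(T-t)\}-CZ\le X_t\le\max\{\theta t,\ x-\beta(T-t)\}+CZ.$$

In particular, $\alpha t-CZ\le X_t\le\beta t+CZ$. The neighboring slopes, where they exist, satisfy $\theta_{j+1}<\alpha$ and $\theta_{j-1}>\beta$. So, while $t$ exceeds a constant times $Z$, stock is positive and only $p_j$ and $p_{j+1}$ are charged. Hence, for all $t$,

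$$x-\beta(T-t)-CZ\le X_t\le x-\alpha(T-t)+CZ.$$

The two displays place $X_t$ within $CZ$ of the median. □

Thus, in a long season with a fixed ratio $x/T$, the seller opens with the higher price if $x/T<\theta_j$, and with the lower price if $x/T>\theta_j$. For schedules fixed in advance, by contrast, the high-to-low order dominates (Ma et al. 2021).

### 4.3 Strength of the result

**The slope is not the midpoint** Let $v:=(\alpha+\beta)/2$ and $h:=(\beta-\alpha)/2$. Then

$$D(v\|\beta)-D(v\|\alpha)=\int_0^h\Big[\frac r{(v+r)(1-v-r)}-\frac r{(v-r)(1-v+r)}\Big]\mathrm dr.$$

The integrand has the sign of $2v-1$. So $\theta$ equals the midpoint only when $\alpha+\beta=1$. For $(\alpha,\beta)=(0.01,0.2)$, the slope is about $0.066$ and the midpoint is $0.105$.

This applies to the multisecretary problem with a positive, finitely supported value $Y$. There $H(z)=\mathbb E(Y-z)^+$, which has the form (1): accepting values of at least $a$ corresponds to purchase probability $\mathbb P(Y\ge a)$ and price $\mathbb E[Y\mid Y\ge a]$. For an interior support point $a$, the optimal acceptance threshold has the slope (4) formed from $\mathbb P(Y>a)$ and $\mathbb P(Y\ge a)$. In the five-value example simulated by Arlotto and Gurvich (2019), the midpoint $0.3$ corresponds to an optimal slope of about $0.2933$. Outside the symmetric case, the midpoint rule and the optimal policy disagree on a positive fraction of the states $1\le c\le t\le T$ as $T\to\infty$.

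**The weights are needed** Consider two prices, both efficient, with $\lambda_1$ and $\lambda_2$ fixed. Then $f=f_0$ is positively homogeneous, so the threshold depends on the prices only through $r:=d_+/d_-=(p_2-b_1)/b_1$. This ratio can take any positive value.

Normalize $d_-=1$. For fixed $n$, (8) shows that $u_n(n)\ge1$ once $r$ is large. The profile $u_n(n+\cdot)$ then dominates the initial profile for $r=1$. By comparison, the intercepts satisfy $\xi(r)\ge\xi(1)+(1-\theta)n-1$. Hence $\xi\to\infty$ as $r\to\infty$, and by reflection $\xi\to-\infty$ as $r\to0$. No choice of weights that ignores the prices can therefore satisfy Corollary 1.

**What remains open** The proof gives neither a closed form for $\xi_j$ nor a rate for the $o(1)$ term in (6). For Poisson demand we expect the same result, with the logarithmic mean $(\beta-\alpha)/\log(\beta/\alpha)$ as slope, but we have not proved this.

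## 5 Extension

We now let the seller solve the dynamic program with an estimate $\hat{\boldsymbol\lambda}$ in place of $\boldsymbol\lambda$. Hats denote quantities computed from the estimate, and $\hat\pi$ is the resulting policy. Avramidis and den Boer (2021, Proposition 2) prove that

$$V_{T,x}-V^{\hat\pi}_{T,x}\le4T\,\max_ap_a\,\|\hat{\boldsymbol\lambda}-\boldsymbol\lambda\|,$$

where $\|\cdot\|$ is the maximum norm. By Theorem 1, any error in a slope makes $\hat\pi$ wrong on a positive fraction of states. Nevertheless, the loss does not grow with the season.

Call $\boldsymbol\lambda$ *regular* if it lies in $(0,1)^\kappa$ and no inefficient price attains the maximum in (1) at any $z\in[0,\bar p]$. Almost every $\boldsymbol\lambda$ is regular. Indeed, an inefficient price can attain the maximum only at one of the points $b_j$, and this determines its purchase probability from the others.

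**Theorem 2** *Let $\boldsymbol\lambda$ be regular. There are positive constants $\epsilon_0$ and $C$ such that, whenever $\|\hat{\boldsymbol\lambda}-\boldsymbol\lambda\|\le\epsilon_0$,*

$$\sup_{T,x\ge1}\big(V_{T,x}-V_{T,x}^{\hat\pi}\big)\le C\,\|\hat{\boldsymbol\lambda}-\boldsymbol\lambda\|.$$

**Proof of Theorem 2** Let $\epsilon:=\|\hat{\boldsymbol\lambda}-\boldsymbol\lambda\|>0$. For small $\epsilon_0$, the two vectors have the same efficient prices, and $|\hat b_j-b_j|+|\hat\theta_j-\theta_j|\le C\epsilon$.

*Step 1: reduction to sign errors.* Suppose that $\hat\pi$ charges $p_a$ in state $(t+1,c)$. Its one-period loss is $H(z_{t,c})-\lambda_a(p_a-z_{t,c})$. Telescoping (1) shows that $V_{T,x}-V_{T,x}^{\hat\pi}$ is the expected sum of these losses over the season.

By (3), the one-period loss is at most the sum of $|z_{t,c}-b_j|$ over the breakpoints that separate $p_a$ from the optimal price. At each of them, $(z_{t,c}-b_j)(\hat z_{t,c}-\hat b_j)\le0$. It therefore suffices to prove, for each fixed $j$, that

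$$\sum_{t\ge0}\Delta_t\le C\epsilon,\qquad\Delta_t:=\max_c|u_t(c)|\,\mathbb 1_{[u_t(c)\hat u_t(c)\le0]}.\tag{22}$$

Offsets below refer to the true slope $\theta$. By Proposition 1(i) and its local uniformity, after enlarging $K$, both $u_t$ and $\hat u_t$ are positive for $y\le-K-C\epsilon t$ and negative for $y\ge K+C\epsilon t$. For small $\epsilon_0$, Proposition 1(ii) then gives $\Delta_t\le Ce^{-It/2}$. So the times $t>1/\epsilon$ contribute at most $C\epsilon$ to (22). For $t\le1/\epsilon$, sign errors are confined to a fixed strip $|y|<K'$.

*Step 2: propagation of the error.* Put $e_t:=u_t-\hat u_t$ and $r_t(c):=(f-\hat f)(u_t(c))$. Subtracting the two recursions gives

$$e_{t+1}(c)=(1-q_t(c))e_t(c)+q_t(c-1)e_t(c-1)+r_t(c-1)-r_t(c).\tag{23}$$

Here $q_t(c)$ is the secant slope of $\hat f$ between $u_t(c)$ and $\hat u_t(c)$, or a one-sided derivative if these coincide.

We have $|e_0(c)|\le C\epsilon$ and $|r_t(c)|\le C\epsilon|u_t(c)|$. For the second bound, use the explicit forms of $f$ and $\hat f$ on $[-d/2,d/2]$, and the bound $|f-\hat f|\le C\epsilon$ on the rest of $[-\bar p,\bar p]$.

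For small $\epsilon_0$ there is a fixed $\delta>0$ such that, for $t\le1/\epsilon$, the slope $q=q_t(c)$ satisfies

$$\delta\le q\le1-\delta,\qquad q\le\theta-\delta\ \text{ if }y\le-K',\qquad q\ge\theta+\delta\ \text{ if }y\ge K'.\tag{24}$$

In other words, (23) carries errors away from the strip.

*Step 3: a contracting norm.* Choose $\Lambda>0$ so that $\delta\cosh(\Lambda\min\{\theta,1-\theta\})\ge2$. Let $\psi(y):=\cosh(\Lambda y)$ on $|y|\le K'+1$, continued along its tangents outside this interval. Then $\psi$ is even, convex and Lipschitz. Under (24), the drift

$$(1-q)\psi(y-\theta)+q\psi(y+1-\theta)-\psi(y)$$

is bounded below by a positive constant. For $|y|\le K'$ it is at least $\psi(y)\ge1$, as one sees by keeping only the step away from zero. For $|y|\ge K'$ it is at least $\delta\psi'(K')$, by convexity.

The increments of $\psi$ are bounded. So, for a small $\eta>0$, a Taylor expansion gives a constant $\varrho<1$ such that

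$$(1-q)e^{-\eta\psi(y-\theta)}+qe^{-\eta\psi(y+1-\theta)}\le\varrho\,e^{-\eta\psi(y)}.$$

Define $\|v\|_t:=\sum_ce^{-\eta\psi(c-\theta t)}|v(c)|$. From (23),

$$\|e_{t+1}\|_{t+1}\le\varrho\,\|e_t\|_t+C\epsilon\,\|u_t\|_t,\qquad t\le1/\epsilon.\tag{25}$$

The quantity $\|u_t\|_t$ decays exponentially in $t$. To see this, use Proposition 1(ii) where $|y|$ is at most a small multiple of $t$, and use $|u_t|\le\bar p$ elsewhere. Summing (25) therefore gives $\sum_{t\le1/\epsilon}\|e_t\|_t\le C\epsilon$.

At a sign error with $t\le1/\epsilon$, we have $|y|<K'$ and $|u_t(c)|\le|e_t(c)|$. Hence $\Delta_t\le C\|e_t\|_t$, and (22) follows. □

Suppose that each price has been observed $N$ times independently, and fix $\delta\in(0,1)$. By Hoeffding's inequality and Theorem 2, for all large $N$ the loss per season is at most $C\sqrt{\log(2\kappa/\delta)/N}$ with probability at least $1-\delta$. This holds simultaneously for all inventories and season lengths, so one sample serves seasons of every size. The constants depend on $\boldsymbol\lambda$, whereas the bound of Avramidis and den Boer is uniform in $\boldsymbol\lambda$.
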